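\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\prob}{\operatorname{prob}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\cond}{\operatorname{cond}}
\newenvironment{pf}[1]{\vskip0.2cm\noindent{\bf #1.} }{\hspace{0.2cm}$\square$\vskip0.2cm}

\title{The logarithmic condition number of unsymmetric Kansa matrices: random collocation by MultiQuadrics and Inverse MultiQuadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random Kansa collocation by MultiQuadrics and Inverse MultiQuadrics is known to be almost surely unisolvent for the Poisson equation, but the existing proofs give no bound on the inverse matrix. We prove such a bound, with tail estimates, for Dirichlet problems with a second-order constant-coefficient elliptic operator, in dimension $d\geq 2$ and with a fixed shape parameter. If the $n\geq 2$ interior points are independent with uniformly bounded densities, and the boundary points are at mutual distance at least $q$, with $0<q\leq 1$, then the logarithm of the condition number has expectation $O(n^{1/d}+1/q)$. When $q$ is at least of order $N^{-1/d}$, where $N$ is the total number of points, this is $O(N^{1/d})$, and no choice of the points gives a smaller order.
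\end{abstract}

\vskip0.3cm
\noindent
{\small\bf 2020 AMS subject classification: }{\small 65D12, 65N35, 65F35, 60B20.}
\vskip0.8cm

\section{Introduction}

Kansa's method \cite{K90} solves a boundary value problem by imposing the equation and the boundary conditions on a combination of Radial Basis Functions (RBF), at the same points that serve as centers. The method is simple and widely used, but its square unsymmetric matrix can be singular, as Hon and Schaback showed in \cite{HS01}. One would therefore like to know for which points the matrix is invertible, and how large its inverse is.

The first question has been studied through random sampling. After a result for Thin-Plate Splines in the plane \cite{DASV24}, Cavoretto, Dell'Accio, De Rossi, Sommariva and Vianello \cite{CDDSV24} proved almost sure nonsingularity for MultiQuadrics (MQ) and Inverse MultiQuadrics (IMQ). Their theorem, which is our starting point, concerns the Dirichlet problem for the Poisson equation, with i.i.d.\ interior points having a density and fixed boundary points. Analytic RBF vanishing at infinity were then treated in \cite{SV24}. More general operators and mixed boundary conditions were reached in \cite{MSV24,MSV25}, by taking random centers different from the collocation points. All these proofs show that an analytic determinant is not identically zero, and they leave the second question open. Stability estimates are available for methods that start from more test points than centers, cf.\ e.g.\ \cite{CLS18,HNW25}, but we know of none for the matrices of \cite{CDDSV24}. Even for interpolation matrices, the classical bounds in terms of the separation distance (cf.\ \cite{NW91}, \cite[Ch.~12]{W05}) give only $\exp(O(n^{2/d}))$ for the norm of the inverse at $n$ uniform random points in dimension $d$, since their separation is of order $n^{-2/d}$.

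Here we give a quantitative form of the theorem of \cite{CDDSV24}, for $d\geq 2$, at least two interior points, bounded densities and a fixed shape parameter. The Laplacian may be replaced by any second-order elliptic operator with constant coefficients. If there are $N$ points in all, and the separation of the boundary points is at least of order $N^{-1/d}$, we show that the expected logarithm of the condition number has exact order $N^{1/d}$. The lower bound holds for every configuration, and for interpolation matrices too. Thus, up to a constant factor in the exponent, random Kansa matrices are conditioned as well as the best MQ or IMQ matrices of their size on the same domain. We also obtain a bound, weaker by logarithmic factors, for small random perturbations of any separated configuration.

The use of the complex branch points of the basis comes from \cite{CDDSV24}. We use them differently, moving two or three points into the complex domain together, so that only their mutual interactions become singular. We combine this with the distinction between nearly sparse and spread vectors, and with the distance argument, of Rudelson and Vershynin \cite{RV08}. Other borrowed ideas are credited where they occur.

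\section{Conditioning of random MQ and IMQ Kansa collocation}

Let $|\cdot|$ denote the Euclidean norm and $\|\cdot\|$ the spectral norm. For a fixed shape parameter $\varepsilon>0$ we write
\begin{equation}\label{phi}
\phi(x)=(1+\varepsilon^2|x|^2)^s\;,\quad x\in\R^d\;,
\end{equation}
with $s=1/2$ for MQ and $s=-1/2$ for IMQ. On a bounded domain $\Omega\subset\R^d$ we consider the problem $\cL u=f$ in $\Omega$, $u=g$ on $\partial\Omega$, where
\begin{equation}\label{op}
\cL=\sum_{i,j=1}^d a_{ij}\partial_i\partial_j+b\cdot\nabla+a_0
\end{equation}
has real constant coefficients and $\mathbb{A}=(a_{ij})$ is symmetric positive definite. The Poisson equation corresponds to $\cL=\Delta$. No regularity of $\partial\Omega$ will be needed.

Given $P_1,\dots,P_n\in\Omega$ and distinct points $Q_1,\dots,Q_m\in\partial\Omega$, Kansa's method looks for a combination of the $N=n+m$ functions $\phi(\cdot-P_j)$, $\phi(\cdot-Q_k)$ that satisfies the equation at each $P_i$ and the boundary condition at each $Q_h$. The matrix of this system is
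\begin{equation}\label{K}
K_n=\begin{pmatrix}\cL\Phi&\cL\Psi\\ \Phi&\Psi\end{pmatrix}
=\begin{pmatrix}\big((\cL\phi)(P_i-P_j)\big)&\big((\cL\phi)(P_i-Q_k)\big)\\[1mm]
\big(\phi(Q_h-P_j)\big)&\big(\phi(Q_h-Q_k)\big)\end{pmatrix}.
\end{equation}
The norm of the inverse of a singular matrix is understood to be $+\infty$. We set $\cond(K_n)=\|K_n\|\,\|K_n^{-1}\|$ and
$$
q=\min\Big\{1,\ \min_{h\neq k}|Q_h-Q_k|\Big\}\;,\qquad D=n^{1/d}+\frac1q\;.
$$
Our main result is the following.

\begin{theorem}\label{main}
Let $d\geq 2$, $n\geq 2$, $m\geq 1$, and let $K_n$ be the MQ or IMQ matrix (\ref{K}), with any fixed distinct points $Q_h\in\partial\Omega$.
\begin{itemize}
\item[(i)] If $P_1,\dots,P_n$ are independent random points in $\Omega$ whose densities are bounded by $\Lambda$, then for every $t\geq 1$
\begin{equation}\label{tail}
\prob\big\{\log\|K_n^{-1}\|>C\,t^2(D+t^2)\big\}\leq e^{-t}\;.
\end{equation}
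\item[(ii)] For every choice of $P_1,\dots,P_n\in\Omega$ we have $\log\|K_n^{-1}\|\geq cN^{1/d}-C$.
\end{itemize}
The constants $c,C>0$ depend only on $d$, $\varepsilon$, $\cL$, the diameter of $\Omega$ and, in (i), on $\Lambda$.
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}(i), $\mathbb{E}\log\cond(K_n)\leq CD$. If moreover $q\geq q_0N^{-1/d}$ with $q_0>0$, then
$$
cN^{1/d}-C\;\leq\;\mathbb{E}\log\cond(K_n)\;\leq\;CN^{1/d}\;,
$$
where $C$ now depends on $q_0$ as well.
\end{corollary}

The same proof applies to perturbations of prescribed points, which may themselves give a singular matrix.

\begin{theorem}\label{jitter}
Let $d\geq 2$, $n\geq 2$, $m\geq 1$. Suppose that $\bar P_1,\dots,\bar P_n\in\Omega$ and $Q_1,\dots,Q_m\in\partial\Omega$ have mutual distances at least $\delta$, where $0<\delta\leq 1$. Let the $P_i$ be independent and uniform in the balls $B(\bar P_i,\rho)\subset\Omega$, where $0<\rho\leq\delta/4$. Then for every $t\geq 1$
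$$
\prob\Big\{\log\|K_n^{-1}\|>\frac{C}{\delta}\Big(t+\log\frac1\rho\Big)^2\Big\}\leq e^{-t}\;,
$$
where $C$ depends only on $d$, $\varepsilon$, $\cL$ and the diameter of $\Omega$.
\end{theorem}

Some comments are in order before the proofs. The condition on $q$ in Corollary \ref{cor} says that the boundary spacing is not much finer than the average spacing of all the points. Taking uniform points and letting $t\to\infty$ in (\ref{tail}), we see that the singular configurations form a null set in $\Omega^n$. Hence $K_n$ is almost surely nonsingular for any joint density, bounded or not, and for $d,n\geq 2$ the theorem of \cite{CDDSV24} is recovered. We do not treat $d=1$ or $n=1$. We also make no claim on the dependence of the constants on $\varepsilon$, or on the convergence of the method.

A translation and a contraction leave $K_n$ unchanged, provided that $\varepsilon$ and the coefficients of $\cL$ are rescaled. So we may assume that $\overline\Omega\subset(0,1)^d$, and then $\Lambda\geq 1$ and $N\leq CD^d$. Unless otherwise stated, $c$ and $C$ denote positive constants that depend only on $d,\varepsilon,\cL$ and may change at each occurrence.

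If $z\in\C^d$ and $|\mathrm{Im}\,z|\leq a/\varepsilon$ with $0<a<1$, the real part of $1+\varepsilon^2\sum_jz_j^2$ is at least $1-a^2$. Hence $\phi$ extends holomorphically to the tube $|\mathrm{Im}\,z|<1/\varepsilon$. In particular $\phi(z-x)$ and each of its derivatives are bounded, uniformly in $x\in[0,1]^d$, for $z$ in
$$
U_a=\{z\in\C^d:\ |\mathrm{Re}\,z|<2\sqrt d+1/\varepsilon\,,\ |\mathrm{Im}\,z|<a/\varepsilon\}\;.
$$

\subsection{Preliminary lemmas}

The first lemma replaces the fact that the zero set of a nonzero analytic function is null. It is a known inequality of Remez type, cf.\ \cite{B99,NSV03}, and we include a proof of the form we need.

\begin{lemma}\label{remez}
Let $U\subset\C^k$ be open and connected, and let $Z\subset U$ and $B\subset U\cap\R^k$ be compact. There is $C=C(U,Z,B)$ with the following property. If $T\geq 1$ and $f$ is holomorphic in $U$, with $|f|\leq e^T$ in $U$ and $\max_Z|f|\geq e^{-T}$, then
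$$
\meas\{x\in B:\ |f(x)|\leq e^{-CTu}\}\leq e^{-u}\quad\mbox{for all }u\geq 1\;.
$$
\end{lemma}

\begin{pf}{Proof}
Dividing by $e^T$, we may assume $|f|\leq 1$ and $\max_Z|f|\geq e^{-2T}$. For each real cube $I\subset U$ there is $\vartheta>0$, independent of $f$, such that $\max_Z|f|\leq(\max_I|f|)^\vartheta$. Indeed, the two-constants theorem (cf.\ \cite[Ch.~4]{R95}), applied to one coordinate at a time, gives such an inequality on a small polydisc around the center of $I$. The three-circles theorem carries it to $Z$ along finitely many chains of balls.

Cover $B$ by finitely many real balls of radius $r$ such that the concentric complex balls of radius $10r$ lie in $U$. By the above, each real ball contains a point $x^*$ with $|f(x^*)|\geq e^{-CT}$. For a real unit vector $e$, put $g(\zeta)=f(x^*+2r\zeta e)$, $|\zeta|<4$. By Jensen's formula, $g$ has at most $C_0T$ zeros $\zeta_j$ in $|\zeta|<2$, with $C_0$ independent of $f$ and $e$. Divide $g$ by the corresponding Blaschke product of this disc. The quotient has no zeros there and modulus at most $1$, so by Harnack's inequality its modulus is at least $|g(0)|^3$ for $|\zeta|\leq 1$. Therefore
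$$
|g(\zeta)|\geq|g(0)|^3\prod_j\frac{|\zeta-\zeta_j|}{3}\geq e^{-CT}\prod_j|\zeta-\zeta_j|\;,\quad -1\leq\zeta\leq 1\;.
$$
With $\gamma=1/(2C_0T)$, H\"older's inequality gives $\int_{-1}^1|g|^{-\gamma}\leq C$. Integrating in polar coordinates around $x^*$ and summing over the balls, we get $\int_B|f|^{-\gamma}\leq C$. Markov's inequality concludes the proof.
\end{pf}

Next we need a substitute for the separation distance that is not spoiled by a few close pairs of points. For $L>0$ let $W_L$ be the set of functions
$$
g(x)=\int e^{i\omega\cdot x}\,d\mu(\omega)\;,
$$
where $\mu$ is a complex measure supported in $|\omega|\leq L$ with total variation at most $e^L$. The product of a function in $W_L$ and one in $W_{L'}$ lies in $W_{L+L'}$. We call a finite family $X$ of points \emph{$L$-regular} if for each member $x$ there is $g_x\in W_L$ that equals $1$ at $x$ and vanishes at the other members. This forces the points to be distinct, passes to subfamilies, and is a closed condition by weak-$*$ compactness. Products of band-limited functions are a familiar tool for clustered nodes, cf.\ e.g.\ \cite{KN20}.

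\begin{lemma}\label{classes}
Suppose that the points of a finite set $X\subset\R^d$ have mutual distances at least $\delta$, and that $X=\bigcup_iY_i$, where the points of $Y_i$ have mutual distances at least $\rho_i$. If $0<\delta,\rho_i\leq 1$, then $X$ is $L$-regular with $L=\sum_i\big(C/\rho_i+\log(1/\delta)\big)$.
\end{lemma}

\begin{pf}{Proof}
Fix $x\in X$ and $i$, and write $Y=Y_i\setminus\{x\}$, $\rho=\rho_i$. It suffices to find a function in $W_{C/\rho+\log(1/\delta)}$ that equals $1$ at $x$ and vanishes on $Y$, since we can then multiply over $i$.

At most one point $y_0\in Y$ is closer than $\rho/2$ to $x$. Remove it if it exists, add $x$, and call the resulting $\rho/2$-separated set $Y'$. Let $\chi$ be the Fourier transform of a smooth even probability density supported in the unit ball, so that $\chi(0)=1$ and $|\chi(y)|\leq C|y|^{-d-1}$. If $\beta$ is a large enough multiple of $1/\rho$, the off-diagonal entries in each column of $(\chi(\beta(y-y')))_{y,y'\in Y'}$ have absolute sum at most $1/2$. Hence some combination of the functions $\chi(\beta(\cdot-y'))$, with coefficients of absolute sum at most $2$, equals $1$ at $x$ and vanishes on the rest of $Y'$. If $y_0$ exists, multiply it by
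$$
y\mapsto\frac{\sin((y-y_0)\cdot e)}{\sin|x-y_0|}\;,\qquad e=\frac{x-y_0}{|x-y_0|}\;.
$$
The measure of this factor is supported in the unit ball and has total variation at most $2/\delta$.
\end{pf}

\begin{lemma}\label{random}
Under the assumptions of Theorem \ref{main}(i), for each $t\geq 1$ the family of all $N$ points is $C(D+t^2)$-regular with probability at least $1-e^{-t}/2$. Here $C$ also depends on $\Lambda$.
\end{lemma}

\begin{pf}{Proof}
Let $J$ be the least integer with $2^{dJ}\geq\Lambda n$, and consider the tree of half-open dyadic subcubes of $[0,1)^d$ of side $2^{-j}$, $0\leq j\leq J$. A cube of level $J$ contains on average at most one of the $P_i$. Give each $P_i$ to the cube of level $J$ that contains it. Proceeding from level $J$ to level $0$, let each cube keep as many as possible, up to $M=2^d+3$, of the points it has received, and pass on the others to its parent. Let $V$ be the number of points passed on by the root.

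Suppose that $V\geq t+2$. Let $\mathcal T$ be the subtree of those cubes which, together with all their ancestors, pass on at least one point, and let $k$ be its number of cubes. Each cube of $\mathcal T$ keeps exactly $M$ points, and every point it receives originates in a level-$J$ cube of $\mathcal T$. So the level-$J$ cubes of $\mathcal T$ contain at least $Mk+t+2$ points.

There are at most $2^{2^dk}$ subtrees with $k$ cubes that contain the root, since such a subtree is determined by listing which children of each cube are present. For a fixed one, the number $\xi$ of points in its level-$J$ cubes is a sum of independent Bernoulli variables with $\mathbb E\xi\leq k$, whence $\mathbb Ee^\xi\leq e^{2k}$. Consequently
$$
\prob\{V\geq t+2\}\leq\sum_{k\geq 1}2^{2^dk}e^{2k-Mk-t-2}\leq e^{-t-2}\;.
$$
Put $\delta=\min\{q,\,e^{-t-2}/(2^d\Lambda N^2)\}$. The probability that two of the $N$ points are closer than $\delta$ is at most $N^2\Lambda(2\delta)^d\leq e^{-t-2}$.

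Outside these two events we apply Lemma \ref{classes}. The points kept at level $j$ split into $2^dM$ classes that are $2^{-j}$-separated: take one point per cube, and sort the cubes by the parities of their indices. The boundary points form one $q$-separated class, and the $V$ remaining points form singletons. Since $2^J\leq Cn^{1/d}$ and $\log(1/\delta)\leq C(t+\log D)$, we obtain
$$
L\leq C(2^J+1/q+t)+C(J+t)\log(1/\delta)\leq C(D+t^2)\;.
$$
Finally, $2e^{-t-2}\leq e^{-t}/2$.
\end{pf}

Regularity yields a quantitative form of linear independence. The Fourier argument follows the tradition of \cite{NW91}, and the count of eigenvalues for MQ goes back to \cite{M86}. Let $\cL^*$ be the operator (\ref{op}) with $b$ replaced by $-b$. Since $\phi$ is even, $(\cL\phi)(z-x)=(\cL^*\phi)(x-z)$.

\begin{lemma}\label{indep}
Let $L\geq 1$ and let $X\subset[0,1]^d$ be a nonempty $L$-regular set of at most $e^L$ points.
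\begin{itemize}
\item[(a)] For each $x\in X$ let $\mathcal M_x$ be the identity, $\cL$ or $\cL^*$. If $y\in\R^X$, $|y|\geq 1$, and $f(z)=\sum_{x\in X}y_x(\mathcal M_x\phi)(x-z)$, then
$$
\meas\{z\in\Omega:\ |f(z)|\leq e^{-CLu}\}\leq e^{-u}\quad\mbox{for all }u\geq 1\;.
$$
\item[(b)] The matrix $(\phi(x-x'))_{x,x'\in X}$ has an inverse of norm at most $e^{CL}$.
\end{itemize}
\end{lemma}

\begin{pf}{Proof}
For $s=\pm1/2$ one checks, by differentiating with respect to $|x|^2$, that
$$
\phi(x)=1+\frac1{\Gamma(-s)}\int_0^\infty r^{-s-1}e^{-r}\big(e^{-r\varepsilon^2|x|^2}-1\big)\,dr\;.
$$
Writing the Gaussian as a Fourier integral, we get
\begin{equation}\label{fourier}
\phi(x)=1\pm\int_{\R^d}(\cos(\omega\cdot x)-1)\,w(\omega)\,d\omega\;,
\end{equation}
with the upper sign for IMQ and the lower sign for MQ, where
$$
w(\omega)=\frac1{|\Gamma(-s)|}\int_0^\infty r^{-s-1}e^{-r}(4\pi\varepsilon^2r)^{-d/2}e^{-|\omega|^2/(4\varepsilon^2r)}\,dr\;.
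$$
The moments of $w$ of order at least $2$ are finite, and $\int w=1$ for IMQ. Keeping only the range $1+|\omega|\leq r\leq 2+|\omega|$, we find $w(\omega)\geq e^{-C(1+|\omega|)}$.

We may assume $|y|=1$. Define the functional $\lambda(g)=\sum_xy_x(\mathcal M_xg)(x)$, and let $\hat\lambda(\omega)$ be its value on $g(x)=e^{i\omega\cdot x}$. We claim that
\begin{equation}\label{energy}
\int_{\R^d}\min\{1,|\omega|^2\}\,|\hat\lambda(\omega)|^2\,w(\omega)\,d\omega\geq e^{-CL}\;.
\end{equation}
Choose $x$ with $|y_x|\geq e^{-L/2}$. Put $g=g_x^3$ if $\mathcal M_x$ is the identity, and otherwise
$$
g(z)=g_x(z)^3\,\frac{1-\cos(z_1-x_1)}{a_{11}}\;.
$$
Then $g\in W_{CL}$ and $(\mathcal M_xg)(x)=1$, while $g$ and its derivatives up to order two vanish at the other points of $X$. So $\lambda(g)=y_x$. Since $\lambda(g)$ is the integral of $\hat\lambda$ against the measure of $g$, there is $\omega_0$ with $|\omega_0|\leq CL$ and $|\hat\lambda(\omega_0)|\geq e^{-CL}$. Within distance $1$ of $\omega_0$ we have $|\nabla\hat\lambda|\leq e^{CL}$. Hence $|\hat\lambda|\geq|\hat\lambda(\omega_0)|/2$ on a ball around $\omega_0$ of radius $r_0=e^{-CL}$. At least half of this ball lies in $|\omega|\geq r_0/2$, and (\ref{energy}) follows.

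(a) By (\ref{fourier}), $\Delta\phi(x)=\mp\int|\omega|^2e^{i\omega\cdot x}w(\omega)\,d\omega$. As $\lambda$ has real coefficients, this gives
$$
|\lambda(\Delta f)|=\int_{\R^d}|\omega|^2|\hat\lambda(\omega)|^2w(\omega)\,d\omega\geq e^{-CL}\;.
$$
Fix a compact complex neighborhood $Z\subset U_{1/3}$ of $[0,1]^d$. Cauchy's estimates give $|\lambda(\Delta f)|\leq Ce^{L/2}\max_Z|f|$, so that $\max_Z|f|\geq e^{-CL}$. Since $|f|\leq Ce^{L/2}$ in $U_{1/3}$, Lemma \ref{remez} applies with $B=[0,1]^d$.

(b) Take every $\mathcal M_x$ equal to the identity. By (\ref{fourier}),
$$
\sum_{x,x'}y_xy_{x'}\phi(x-x')=\pm\int_{\R^d}|\hat\lambda|^2w\;,
$$
for every $y$ in the IMQ case, and whenever $\sum_xy_x=0$ in the MQ case. For IMQ we conclude by (\ref{energy}). For MQ, (\ref{energy}) and the min-max principle show that all eigenvalues but one are at most $-e^{-CL}$. The remaining one is at least $1$, because the diagonal entries equal $1$.
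\end{pf}

\subsection{Bounding the inverse}

In this subsection we fix $L\geq 1$ such that $N\leq e^L$ and $\{Q_h\}$ is $L$-regular. By Lemma \ref{indep}(b), $\|\Psi^{-1}\|\leq e^{CL}$. The Schur complement of $\Psi$ in $K_n$ is the $n\times n$ matrix $A=(\kappa(P_i,P_j))$, where
\begin{equation}\label{kappa}
\kappa(x,z)=(\cL\phi)(x-z)-\sum_{h,k=1}^m(\cL\phi)(x-Q_h)\,(\Psi^{-1})_{hk}\,\phi(Q_k-z)\;.
\end{equation}
Observe that the kernel $\kappa$ does not depend on the interior points, and that $\|A\|\leq e^{CL}$.

If a square matrix $M$ has an invertible principal block $M_0$ with Schur complement $\Sigma$, the block inversion formula gives
\begin{equation}\label{block}
\|M^{-1}\|\leq\|M_0^{-1}\|+(1+\|M\|\,\|M_0^{-1}\|)^2\,\|\Sigma^{-1}\|\;.
\end{equation}
In particular
\begin{equation}\label{KA}
\|K_n^{-1}\|\leq e^{CL}(1+\|A^{-1}\|)\;.
\end{equation}
For $S\subset\{1,\dots,n\}$ let $A_S$ be the corresponding principal submatrix of $A$, and let $\sigma(A_S)$ be its least singular value, with $\sigma(A_\emptyset)=+\infty$.

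The next lemma says that a bound on the inverse is likely to survive the addition of two or three points. It is the only place where we use $d\geq 2$.

\begin{lemma}\label{step}
Let $r\in\{2,3\}$, $|S|=n-r$ and $T\geq L$. Fix the points $P_i$, $i\in S$, and suppose that $\sigma(A_S)\geq e^{-T}$. Then, for every $u\geq 1$, the positions $(z_1,\dots,z_r)\in\Omega^r$ of the other $r$ points for which $\|A^{-1}\|>e^{CTu}$ form a set of measure at most $e^{-u}$.
\end{lemma}

\begin{pf}{Proof}
The Schur complement of $A_S$ in $A$ is the $r\times r$ matrix
$$
\Sigma(z_1,\dots,z_r)=\big((\cL\phi)(z_i-z_j)-E(z_i,z_j)\big)_{i,j}\;,
$$
where $E(x,z)$ is the double sum in (\ref{kappa}) plus $\sum_{k,l\in S}\kappa(x,P_k)(A_S^{-1})_{kl}\kappa(P_l,z)$. The function $E$ is holomorphic and bounded by $e^{CT}$ in $U_{2/3}\times U_{2/3}$. Hence $\det\Sigma$ is holomorphic and bounded by $e^{CT}$ in $(U_{1/3})^r$. We look for a point where it is not too small.

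Let $e_1,e_2,e_3\in\R^d$ be the vertices of an equilateral triangle with unit sides centered at the origin, so that $|e_j|=1/\sqrt3$. Put
$$
z_j(\theta)=\frac{\sinh\theta}{\varepsilon}\,e_j\;,\qquad\theta\in\mathcal R=\{|\mathrm{Re}\,\theta|<1/2\,,\ |\mathrm{Im}\,\theta|<2\}\;.
$$
These points stay in $U_{2/3}$, because $\cosh(1/2)/\sqrt3<2/3$. Let $\ell=4-2s$, that is $\ell=3$ for MQ and $\ell=5$ for IMQ. For real $\theta$ and a real unit vector $e$, differentiation of (\ref{phi}) gives
\begin{align*}
(\cosh\theta)^\ell\,(\cL\phi)\Big(\frac{\sinh\theta}{\varepsilon}\,e\Big)
={}&4s(s-1)\varepsilon^2(\sinh\theta)^2\,e^T\mathbb Ae\\
&+2s\varepsilon^2(\cosh\theta)^2\Big(\mathrm{tr}\,\mathbb A+\frac{\sinh\theta}{\varepsilon}\,b\cdot e\Big)+a_0(\cosh\theta)^4\;,
\end{align*}
which is an entire function of $\theta$. Applying this with $e=e_i-e_j$, we see that the matrix $(\cosh\theta)^\ell\,\Sigma(z_1(\theta),\dots,z_r(\theta))$ extends holomorphically from real $\theta$ to $\mathcal R$, with entries bounded by $e^{CT}$.

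At $\theta=i\pi/2$ we have $\cosh\theta=0$ and $(\sinh\theta)^2=-1$, so \emph{all the terms containing $E$ vanish}. What remains is the matrix with zero diagonal and off-diagonal entries
$$
\alpha_{ij}=\alpha_{ji}=4s(1-s)\varepsilon^2\,(e_i-e_j)^T\mathbb A(e_i-e_j)\neq 0\;.
$$
Its determinant is $-\alpha_{12}^2$ for $r=2$ and $2\alpha_{12}\alpha_{13}\alpha_{23}$ for $r=3$. In both cases this is a nonzero constant, independent of all the collocation points.

Apply Lemma \ref{remez} to the determinant of the extended matrix, with $U=\mathcal R$, $Z=\{i\pi/2\}$, $B=[-1/4,1/4]$ and $u=1$. Since $e^{-1}<1/2$, there is a real $\theta\in[-1/4,1/4]$ with
$$
|\det\Sigma(z_1(\theta),\dots,z_r(\theta))|\geq e^{-CT}\;.
$$
Now apply Lemma \ref{remez} to $\det\Sigma$ in $(U_{1/3})^r$, taking for $Z$ the real arc described by $(z_1(\theta),\dots,z_r(\theta))$, $-1/4\leq\theta\leq 1/4$, and $B=[0,1]^{dr}$. Outside a subset of $\Omega^r$ of measure at most $e^{-u}$ we get $|\det\Sigma|\geq e^{-CTu}$. There $\|\Sigma^{-1}\|\leq\|\Sigma\|^{r-1}/|\det\Sigma|\leq e^{CTu}$, and we conclude by (\ref{block}), or directly if $S=\emptyset$.
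\end{pf}

Iterating Lemma \ref{step} about $n/2$ times would give a very poor bound. We show instead that one application is enough: with high probability, either the first $n-2$ points already give a good matrix, or there are many ways to obtain one by deleting one more point.

\begin{proposition}\label{prop}
Let $d,n\geq 2$ and let $P_1,\dots,P_n\in\Omega$ be independent, with densities bounded by $\Lambda\geq 1$. Let $G$ be the event that the family of all $N$ points is $L$-regular. Then for every $t\geq 1$
$$
\prob\Big(G\cap\big\{\log\|K_n^{-1}\|>CL(t+\log\Lambda)^2\big\}\Big)\leq\frac{e^{-t}}2\;,
$$
where $C$ does not depend on $L$ or $\Lambda$.
\end{proposition}

\begin{pf}{Proof}
Put $u=t+3\log\Lambda+5$ and $p=\Lambda^3e^{-u}=e^{-t-5}$. Let $G_S\supset G$ be the event that the points $P_j$, $j\in S$, together with the boundary points, are $L$-regular.

For a unit vector $v\in\R^S$, formula (\ref{kappa}) shows that both $\sum_{j\in S}v_j\kappa(\cdot,P_j)$ and $\sum_{j\in S}v_j\kappa(P_j,\cdot)$ have the form considered in Lemma \ref{indep}(a). In each case the coefficient vector contains $v$, and so has norm at least $1$. Hence there is $\eta=e^{-CLu}$, with $C\geq 1$, such that for $i\notin S$, conditionally on $(P_j)_{j\in S}$ and on the event $G_S$,
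\begin{equation}\label{small}
\prob\Big\{\Big|\sum_{j\in S}v_j\kappa(P_i,P_j)\Big|\leq\eta\Big\}\leq p\;,\qquad
\prob\Big\{\Big|\sum_{j\in S}v_j\kappa(P_j,P_i)\Big|\leq\eta\Big\}\leq p\;.
\end{equation}
Let $H=e^{CL}\geq 1$ be a deterministic bound for $\|A\|$, and set
$$
\eta_1=\frac{\eta}{4H\sqrt n}\;,\qquad\tau=\frac{\eta\,\eta_1}2\;.
$$
We use Lemma \ref{step} with $T=\log(1/\tau)$, noting that $L\leq T\leq CLu$. It provides $C_1$ such that the event $\mathcal B=\{\|A^{-1}\|>e^{C_1Lu^2}\}$ satisfies
\begin{equation}\label{good}
\prob\big(\mathcal B\cap\{\sigma(A_S)\geq\tau\}\big)\leq p\qquad\mbox{whenever }|S|\in\{n-2,n-3\}\;.
\end{equation}
Since $u\leq 6(t+\log\Lambda)$ and $73p\leq e^{-t}/2$, by (\ref{KA}) it suffices to prove that
\begin{equation}\label{goal}
\prob(G\cap\mathcal B)\leq 73p\;.
\end{equation}
For $n=2,3$ this follows from (\ref{good}) with $S=\emptyset$. So let $n\geq 4$, $\nu=n-2$ and $I=\{1,\dots,\nu\}$.

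\vskip0.15cm\noindent
\emph{Step 1: approximate null vectors are spread.}
Let $\mathcal C$ be the event that some unit vector $y\in\R^I$ with $|A_Iy|\leq\eta_1$ has at most $\nu/4$ coordinates of modulus at least $\eta_1$. We claim that
\begin{equation}\label{spread}
\prob(G\cap\mathcal C)\leq 64p\;.
\end{equation}
Given such a $y$, let $S$ be the set of these coordinates, and let $y'$ be obtained by setting the other coordinates to zero. Then $|y-y'|\leq\eta_1\sqrt n\leq 1/4$, so $S\neq\emptyset$ and $|y'|\geq 1/2$. Moreover $|A_Iy'|\leq\eta_1(1+H\sqrt n)\leq\eta/2$. Therefore the polytope
$$
\Pi_S=\Big\{v\in\R^S:\ |v_j|\leq 1\ \ (j\in S)\,,\quad\Big|\sum_{j\in S}v_j\kappa(P_i,P_j)\Big|\leq\eta\ \ (i\in I\setminus S)\Big\}
$$
contains the unit vector $y'/|y'|$, and by convexity of the norm it has a vertex $v^*$ with $|v^*|\geq 1$.

We now count the possible active constraints, as in the scenario approach to random convex programs \cite{CC06}. The polytope is defined by $2\nu$ linear inequalities, and $v^*$ is the unique solution of $|S|$ of them taken as equations. There are at most $2^\nu4^\nu=8^\nu$ choices of $S$ and of these equations. For a fixed choice, the solution depends only on $(P_j)_{j\in S}$ and on at most $|S|$ further points. Condition on all these points, and suppose that $G_S$ holds and that the solution $v^*$ is unique with $|v^*|\geq 1$. At least $\nu-2|S|\geq\nu/2$ points with index in $I$ remain free. By (\ref{small}), applied to $v^*/|v^*|$, each of them independently satisfies its constraint in $\Pi_S$ with probability at most $p$. Since $64p\leq 1$ and $\nu\geq 2$, we obtain
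$$
\prob(G\cap\mathcal C)\leq 8^\nu p^{\nu/2}=(64p)^{\nu/2}\leq 64p\;.
$$

\vskip0.1cm\noindent
\emph{Step 2: deleting one more point.}
For $i\in I$ put $S_i=I\setminus\{i\}$. Choose a unit vector $v^{(i)}\in\R^{S_i}$ with $|A_{S_i}^Tv^{(i)}|=\sigma(A_{S_i})$, as a measurable function of $(P_j)_{j\in S_i}$. Define
$$
\xi_i=\Big|\sum_{j\in S_i}v^{(i)}_j\kappa(P_j,P_i)\Big|\;,\qquad
F_i=\big(G_{S_i}\cap\{\xi_i\leq\eta\}\big)\cup\big(\mathcal B\cap\{\sigma(A_{S_i})\geq\tau\}\big)\;.
$$
Since $|S_i|=n-3$, (\ref{small}) and (\ref{good}) give $\prob(F_i)\leq 2p$. By Markov's inequality, the probability that more than $\nu/4$ of the events $F_i$ occur is at most $8p$.

Suppose that $G$ and $\mathcal B$ occur, that $\mathcal C$ does not, and that $\sigma(A_I)<\tau$. Take a unit vector $y$ with $|A_Iy|<\tau$. As $\tau\leq\eta_1$, more than $\nu/4$ indices $i$ satisfy $|y_i|\geq\eta_1$. For such an $i$, the coordinates of $A_Iy$ with index in $S_i$ form the vector
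$$
A_{S_i}(y_j)_{j\in S_i}+y_i\,\big(\kappa(P_j,P_i)\big)_{j\in S_i}\;,
$$
which has norm less than $\tau$. Taking the inner product with $v^{(i)}$ we get
$$
\eta_1\,\xi_i\leq|y_i|\,\xi_i<\tau+\sigma(A_{S_i})\;.
$$
Thus either $\xi_i\leq\eta$, or $\sigma(A_{S_i})>\eta\eta_1-\tau=\tau$. In both cases $F_i$ occurs. Hence the situation just described has probability at most $8p$. Adding (\ref{spread}), and (\ref{good}) with $S=I$, we obtain (\ref{goal}).
\end{pf}

\begin{pf}{Proof of Theorem \ref{main}}
(i) Take $L=C(D+t^2)$ as in Lemma \ref{random}. Enlarging $C$, we may assume that $L\geq 1$, that $N\leq e^L$ and, by Lemma \ref{classes}, that $\{Q_h\}$ is $L$-regular. Then (\ref{tail}) follows by adding the probabilities in Lemma \ref{random} and Proposition \ref{prop}.

(ii) We use the standard low-rank approximation of analytic kernels, cf.\ \cite{LR84}. Each row of $K_n$ lists the values at the $N$ centers of a function $z\mapsto(\cL\phi)(P_i-z)$ or $z\mapsto\phi(Q_h-z)$. These functions are holomorphic and uniformly bounded in the neighborhood $U_{2/3}$ of $[0,1]^d$. Truncating their tensor Chebyshev series, we approximate them on $[0,1]^d$ within $Ce^{-ck}$ by polynomials of degree less than $k$ in each variable. So $K_n$ lies within $CNe^{-ck}$ of a matrix of rank at most $k^d$. For $k=\lceil N^{1/d}\rceil-1$ that matrix is singular, and therefore
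$$
\log\|K_n^{-1}\|\geq ck-\log(CN)\;.
$$
This gives (ii) after changing the constants. The argument applies verbatim to the MQ and IMQ interpolation matrices on $N$ points of $\overline\Omega$.
\end{pf}

\begin{pf}{Proof of Corollary \ref{cor}}
Summing (\ref{tail}) over the integers $t\geq 1$, we get
$$
\mathbb E\max\{0,\log\|K_n^{-1}\|\}\leq C\sum_{t\geq 0}(t+1)^2\big(D+(t+1)^2\big)e^{-t}\leq CD\;.
$$
Moreover $1\leq\|K_n\|\leq CN$, and $\log N\leq CD$. This proves the first assertion. The second follows from $D\leq(1+1/q_0)N^{1/d}$ and Theorem \ref{main}(ii).
\end{pf}

\begin{pf}{Proof of Theorem \ref{jitter}}
The perturbed points and the boundary points always have mutual distances at least $\delta/2$. By Lemma \ref{classes}, with a single class, they are $L$-regular for $L=C/\delta$, and $N\leq C\delta^{-d}\leq e^L$ if the constant in $L$ is large enough. The densities are bounded by $\Lambda=C\rho^{-d}$, and $\log\Lambda\leq C\log(1/\rho)$ because $\rho\leq 1/4$. It remains to apply Proposition \ref{prop}, where $G$ is now the sure event.
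\end{pf}

\end{document}
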